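\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\maxi}{\mathrm{Max}}
\newcommand{\pos}{\mathrm{Pos}}
\newcommand{\inn}{\mathrm{inn}\,}
\newcommand{\inte}{\mathrm{int}\,}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cconv}{\overline{\operatorname{conv}}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title[ABB theorems beyond weak compactness and bounded bases]{ABB theorems beyond weak compactness\\ and bounded bases}
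\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Among the closed convex cones with a base in a real Banach space, we characterize those for which the Arrow--Barankin--Blackwell theorem holds in norm for all closed convex sets, and those for which it holds weakly for all closed bounded convex sets. Neither the set nor the base has to be weakly compact: the second-order cone over any locally uniformly rotund space has both properties. For a weakly compact convex set and a normal cone with a possibly unbounded base, we bound the distance from a maximal point to the positive points by a nonlinear width of the set. This gives norm density whenever that width vanishes.
\end{abstract}

\maketitle

\section{Introduction}

Consider a real Banach space $X$ ordered by a closed convex cone $P\neq\{0\}$ with a base. Having a base amounts to the nonemptiness of
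\[
\inn P^*=\{f\in X^*:\ f(p)>0\ \text{ for all } p\in P\setminus\{0\}\},
\]
the set of strictly positive functionals. A point of a convex set $K$ is \emph{positive} if it maximizes such a functional over $K$. Positive points are maximal for the order. Arrow, Barankin and Blackwell \cite{ABB} proved that they are dense in the maximal points when $K$ is a compact convex subset of $\R^n$ and $P=\R^n_+$. In economic terms, an efficient allocation can be moved slightly so that it is supported by prices under which no commodity is free. Density statements of this kind are called ABB theorems.

In infinite dimensions, weak density holds for all weakly compact convex sets \cite{Fu,GS}. The standard theorem on norm density has two hypotheses: $K$ is weakly compact and $P$ has a bounded base \cite{Jahn,Pet}. The first can be transferred to the base of the cone \cite{BZ} or relaxed to asymptotic compactness \cite{GTZ}. The second can be traded for dentability or weak-to-norm continuity of $K$ at the point to be approximated \cite{BS,Gong}. Daniilidis, De Bernardi and Miglierina \cite{DDM} examined how far such hypotheses are needed. They found a weakly compact convex subset of $\ell^2$ with a maximal point, for the cone $\ell^2_+$, that is isolated and not positive. They also showed by examples in $\ell^1$ and $c_0$ that strict maximality, which underlies the usual proofs, can be lost for sets that are only closed and bounded.

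Here we remove each of the two hypotheses in turn. When the compactness of $K$ is removed, we obtain necessary and sufficient conditions on the cone. They rest on a property (R) of those points of the bidual cone that lie outside $X$ (Definition~\ref{def:R}). Norm density holds for every closed convex set if and only if $P$ has property (R) and a bounded base. For any other cone, some closed convex set has a maximal point and no positive point at all (Theorem~\ref{th:strong}). Weak density holds for every closed bounded convex set if and only if $P$ has property (R) and bounded increasing sequences have weak cluster points (Theorem~\ref{th:weak}).

One might expect these conditions to force $P\cap B_X$ to be weakly compact. This is true for lattice cones, but false in general, because rotundity can take the place of compactness. In particular, every nonzero separable Banach space has a cone with nonempty interior for which the strong ABB theorem holds for all closed convex sets (Corollary~\ref{cor:second}).

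We then keep $K$ weakly compact and convex, and replace the bounded base by normality of the cone. Theorem~\ref{th:width} bounds the distance from a maximal point to the positive points in terms of the accuracy with which finitely many continuous parameters can describe $K$. Thus a topological obstruction is present in every counterexample with a normal cone, including that of \cite{DDM}. The proof uses the topological Radon theorem and an iterated limit argument due to Kalton \cite{Kal}. This second result gives a sufficient condition only. We do not characterize the cones for which norm density holds on the class of weakly compact convex sets.

\section{Notation and preliminaries}

Throughout, $P\neq\{0\}$ is a closed convex cone in a real Banach space $X$, and $\inn P^*\neq\emptyset$. We write $B_X$ and $S_X$ for the closed unit ball and the unit sphere. For $K\subset X$ we set
\begin{align*}
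\maxi(K,P)&=\{x\in K:\ K\cap(x+P)=\{x\}\},\\
\pos(K,P)&=\{x\in K:\ f(x)=\sup f(K)\text{ for some }f\in\inn P^*\}.
\end{align*}
The cone has a bounded base exactly when some $f\in X^*$ satisfies $f(p)\geq\|p\|$ on $P$. It is \emph{normal with constant $\gamma$} if $\|p\|\leq\gamma\|p+p'\|$ for all $p,p'\in P$. The dual and bidual cones are
\[
P^*=\{g\in X^*:\ g\geq0\text{ on }P\},\qquad P^{**}=\{z\in X^{**}:\ z\geq0\text{ on }P^*\}.
\]
Interiors refer to the norm topology. The weak$^*$ closure in $X^{**}$ of a bounded set $A\subset X$ is denoted by $\widetilde A$. We have $P^{**}\cap X=P$, and $\widetilde A\cap X=A$ when $A$ is closed and convex.

\begin{lemma}[Standard duality facts]\label{lem:dual}\
\begin{enumerate}[\rm(a)]
\item If $A\subset X$ is bounded and convex and $\widetilde A$ meets $P^{**}$, then $\dist(A,P)=0$.
\item Every $z\in P^{**}$ lies in the weak$^*$ closure of $P\cap\|z\|B_X$.
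\item If $z\in P^{**}\setminus\inte P^{**}$, then $\inf\{z(g):g\in P^*\cap S_{X^*}\}=0$.
\item If $\dim X\geq2$, there are $v\in P\setminus\{0\}$ and $g\in P^*\setminus\{0\}$ with $g(v)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise separation gives $g\in P^*$ with $\sup g(A)<0$, and $g$ is negative on $\widetilde A$.

(b) Let $\|z\|=1$, $h\in X^*$ and $c=\sup h(P\cap B_X)$. Since $h\leq c\|\cdot\|$ on $P$, the Hahn--Banach sandwich theorem gives $h_1\in cB_{X^*}$ with $h_1-h\in P^*$. Hence $z(h)\leq z(h_1)\leq c$, and the claim follows by separation.

(c) If the infimum is $\rho>0$, then $z+\rho B_{X^{**}}\subset P^{**}$.

(d) As $X\setminus\{0\}$ is connected, $P$ has a nonzero boundary point. Support points are dense in the boundary by the Bishop--Phelps theorem, so $P$ has a nonzero support point.
\end{proof}

A sequence $(x_n)$ is \emph{increasing} if $x_{n+1}-x_n\in P$ for all $n$.

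\begin{definition}[Property (M)]
The cone $P$ has \emph{property} (M) if every norm bounded increasing sequence has a weak cluster point in $X$.
\end{definition}

A bounded base implies (M), since the increments of a bounded increasing sequence are then absolutely summable. The next lemma combines dilating cones \cite{BZ} with the ordering argument of Br\'ezis and Browder \cite{BB}.

\begin{lemma}[Approximate domination by positive points]\label{lem:dom}
Let $K$ be closed, bounded and convex. Assume that $K$ is weakly compact or that $P$ has property {\rm(M)}. Then for every $x\in K$ and $\delta>0$ there is $y\in\pos(K,P)$ with $\dist(y-x,P)<\delta$.
\end{lemma}

\begin{proof}
Fix $f\in\inn P^*$ and $L>0$ with $\sup f(K)-f(x)<L\delta$. Consider the closed convex cone $Q=\{u:L\dist(u,P)\leq f(u)\}$. Starting from $x_0=x$, put $S_n=K\cap(x_n+Q)$ and choose $x_{n+1}\in S_n$ with $f(x_{n+1})>\sup f(S_n)-2^{-n}$. The closed convex sets $S_n$ decrease, and $\sum_n\dist(x_{n+1}-x_n,P)<\infty$. Thus $(x_n)$ is the sum of a convergent sequence and a bounded increasing one. Under either assumption it has a weak cluster point $y$, and $y\in\bigcap_nS_n$. From $y\in S_0$ we get $\dist(y-x,P)<\delta$.

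Any $y'\in K\cap(y+Q)$ lies in every $S_n$, so $f(y')<f(x_{n+1})+2^{-n}\leq f(y)+2^{-n}$ for all $n$. Therefore $K-y$ misses the open convex cone
\[
U=\{u:\ L\dist(u,P)<f(u)\}\supset P\setminus\{0\}.
\]
Separation gives a functional that is positive on $U$ and nonpositive on $K-y$.
\end{proof}

Call a bounded sequence $(x_n)$ \emph{escaping} if $\bigcap_N\cconv\{x_n:n\geq N\}=\emptyset$. Adding a convergent sequence preserves this property. The selection in (b) below goes back to James \cite{James}.

\begin{lemma}[Escaping sequences]\label{lem:esc}\
\begin{enumerate}[\rm(a)]
\item If $(x_n)$ is escaping, every point of $\cconv\{x_n:n\geq1\}$ has the form $\sum_na_nx_n$ with $a_n\geq0$ and $\sum_na_n=1$.
\item Let $S\subset X$ be bounded and $z\in\widetilde S\setminus X$. One can choose an escaping sequence of distinct points $p_n\in S\cap V_n$, where $V_n$ is any weak$^*$ neighbourhood of $z$ prescribed after $p_1,\dots,p_{n-1}$ have been chosen.
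\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x$ be a limit of convex combinations $\sum_na_n^jx_n$. We may assume that $a_n^j\to a_n$ for each $n$. Suppose that $\sum_na_n<1$. Then
\[
\frac{x-\sum_{n<N}a_nx_n}{1-\sum_{n<N}a_n}\in\cconv\{x_n:n\geq N\}\qquad\text{for all }N.
\]
These points converge, and their limit belongs to all the sets on the right, which is impossible. So $\sum_na_n=1$, the coefficients converge in $\ell^1$, and $x=\sum_na_nx_n$.

(b) Fix $0<\theta<\dist(z,X)$. If $E\subset X$ is a finite-dimensional subspace, the norm of $z$ on $E^\perp$ is $\dist(z,E)>\theta$. So at step $n$ there is $h_n\in B_{X^*}$ vanishing at $p_1,\dots,p_{n-1}$ with $z(h_n)>\theta$. Choose $p_n\in S\cap V_n$ with $h_k(p_n)>\theta$ for all $k\leq n$. The points $p_n$ are distinct. The functionals $h_N$ tend to zero pointwise on the closed span of $(p_n)$, whereas $h_N\geq\theta$ on $\cconv\{p_n:n\geq N\}$. Hence $(p_n)$ is escaping.
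\end{proof}

Two further classical results will be used.

\begin{theorem}[Kadec--Pe\l czy\'nski, see {\cite[Theorem 1.5.6]{AK}}]\label{th:KP}
If a subset of $S_X$ contains no basic sequence, then its weak closure is weakly compact and does not contain $0$.
\end{theorem}

Let $\Delta^d=\{(s_0,\dots,s_d):s_i\geq0,\ \sum_is_i=1\}$.

\begin{theorem}[Topological Radon theorem \cite{BaBa}]\label{th:radon}
Every continuous map $\Delta^{m+1}\to\R^m$ takes the same value at two points with disjoint supports.
\end{theorem}

\section{Main results}

The first subsection deals with sets on which no compactness is assumed, and contains the two characterizations. The second deals with weakly compact sets and normal cones. The two parts can be read independently.

\subsection{Density of $\pos(K,P)$ in $\maxi(K,P)$ without compactness}

\begin{definition}[Property (R)]\label{def:R}
The cone $P$ has \emph{property} (R) if every $z\in P^{**}\setminus X$ satisfies the following two conditions:
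\begin{enumerate}
\item[(R1)] each nonzero $g\in P^*$ with $z(g)=0$ belongs to $\inn P^*$;
\item[(R2)] $z+x\in\inte P^{**}$ for some $x\in X$.
\end{enumerate}
\end{definition}

Condition (R1) is a form of rotundity. It says that a face of $P^{**}$ exposed by a nonzero element of $X^*$ is contained in $X$ as soon as it contains a nonzero point of $X$. Condition (R2) is automatic if $\inte P\neq\emptyset$, since $\inte P\subset\inte P^{**}$. By Lemma~\ref{lem:dual}(b), both conditions are vacuous exactly when $P\cap B_X$ is weakly compact. Such cones are called \emph{reflexive} \cite{CMPX}.

\begin{theorem}[Characterization of the strong ABB theorem]\label{th:strong}
For a closed convex cone $P\neq\{0\}$ with a base, the following are equivalent:
\begin{enumerate}[\rm(i)]
\item $\maxi(K,P)\subset\overline{\pos(K,P)}^{\,\|\cdot\|}$ for every closed bounded convex set $K$;
\item the same inclusion holds for every closed convex set $K$;
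\item every closed convex set with a maximal point has a positive point;
\item $P$ has a bounded base and property {\rm(R)}.
\end{enumerate}
\end{theorem}

\begin{theorem}[Characterization of the weak ABB theorem]\label{th:weak}
For a closed convex cone $P\neq\{0\}$ with a base, the following are equivalent:
\begin{enumerate}[\rm(i)]
\item $\maxi(K,P)\subset\overline{\pos(K,P)}^{\,w}$ for every closed bounded convex set $K$;
\item every maximal point of such a set is the weak limit of a sequence of positive points;
\item $P$ has properties {\rm(M)} and {\rm(R)}.
\end{enumerate}
\end{theorem}

Sufficiency in both theorems comes from the following alternative. Under (R), a maximal point at which the usual compactness argument breaks down is already positive.

\begin{proposition}[An alternative for maximal points]\label{prop:alt}
Let $P$ have property {\rm(R)}, let $K$ be closed, bounded and convex, and let $\bar x\in\maxi(K,P)$. Then $\bar x\in\pos(K,P)$, or every sequence $(x_n)$ in $K$ with $\dist(x_n-\bar x,P)\to0$ converges weakly to $\bar x$.
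\end{proposition}

\begin{proof}
We may take $\bar x=0$, so that $K\cap P=\{0\}$. The weak$^*$ cluster points of a sequence as in the statement belong to $\widetilde K\cap P^{**}$. If this set is $\{0\}$, the second possibility holds. Otherwise it contains a point $z\neq0$, and $z\notin X$.

It is enough to find a nonzero $g\in P^*$ with $g\leq0$ on $K$. Indeed, such a $g$ satisfies $z(g)=0$, so it is strictly positive by (R1), and $0\in\pos(K,P)$.

Suppose that there is no such $g$. Then the convex cone $\R_+K-P$ is dense in $X$. By (R2), the open set $\{x\in X:z+x\in\inte P^{**}\}$ is nonempty, so it contains a point $\lambda k-p$ with $\lambda\geq0$, $k\in K$, $p\in P$. It follows that
\[
u:=\frac{z+\lambda k}{1+\lambda}\in\widetilde K\cap\inte P^{**}.
\]
We now produce a nonzero point of $K\cap P$ by successive corrections, as in the proof of the open mapping theorem. Take $\rho>0$ with $u+\rho B_{X^{**}}\subset P^{**}$, and $v\in P$ with $0<\|v\|\leq\rho/2$. We choose $k_n\in K$ so that the points $y_n=-v+\sum_{i=1}^n2^{-i}k_i$ satisfy
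\begin{equation}\label{eq:ind}
y_n+2^{-n-1}u\in P^{**}.
\end{equation}
This holds for $n=0$. If it holds for $n-1$, then Lemma~\ref{lem:dual}(a), applied to $y_{n-1}+2^{-n}K$, gives $k_n\in K$ with $\dist(y_n,P)<2^{-n-1}\rho$. This implies \eqref{eq:ind}. In the limit, the point $\sum_i2^{-i}k_i$ of $K$ belongs to $v+P\subset P\setminus\{0\}$, a contradiction.
\end{proof}

Necessity requires three constructions.

\begin{proposition}[Failure of (R)]\label{prop:R}
If $P$ fails {\rm(R)}, there is a closed bounded convex set $A$ such that $A\cap P=\emptyset$ and $\sup f(A)>0$ for every $f\in\inn P^*$.
\end{proposition}

\begin{proof}
Let $z\in P^{**}\setminus X$ violate (R1) or (R2), and put $S=P\cap\|z\|B_X$. Then $z\in\widetilde S$. We shall find $v\in P\setminus\{0\}$, $e\in X$ and an escaping sequence $(p_n)$ in $S$ such that the points $x_n=v+p_n-e/n$ satisfy
\begin{equation}\label{eq:out}
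\textstyle\sum_na_nx_n\notin P\qquad\text{whenever } a_n\geq0\text{ and }\sum_na_n=1.
\end{equation}
Then $(x_n)$ is escaping, so $A=\cconv\{x_n:n\geq1\}$ misses $P$ by Lemma~\ref{lem:esc}(a). Moreover, if $f\in\inn P^*$, then $f(x_n)\geq f(v)-f(e)/n>0$ for large $n$.

Suppose that (R1) fails. There are $g\in P^*\setminus\{0\}$ and $v\in P\setminus\{0\}$ with $z(g)=g(v)=0$. Take $e$ with $g(e)=1$. By Lemma~\ref{lem:esc}(b), choose $(p_n)$ with $g(p_n)<1/n$. Then $g(x_n)<0$ for all $n$, which gives \eqref{eq:out}.

Suppose that (R2) fails, and fix any $v\in P\setminus\{0\}$. Once $p_1,\dots,p_{n-1}$ are chosen, Lemma~\ref{lem:dual}(c) gives $g_n\in P^*\cap S_{X^*}$ with
\[
z(g_n)+g_n(v+p_1+\dots+p_{n-1})<4^{-n}.
\]
In Lemma~\ref{lem:esc}(b) we may therefore require $g_k(p_n)<4^{-k}$ for $k\leq n$. As a result, $g_k(v+p_n)<2\cdot4^{-k}$ for all $k$ and $n$. By the uniform boundedness principle there is $e\in X$ with $\sup_k4^kg_k(e)=+\infty$. Given $(a_n)$ as in \eqref{eq:out}, put $t=\sum_na_n/n>0$. Then
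\[
4^kg_k\Big(\sum_na_nx_n\Big)\leq2-t\,4^kg_k(e),
\]
and the right-hand side is negative for some $k$.
\end{proof}

\begin{proposition}[Failure of (M)]\label{prop:M}
If $P$ fails {\rm(M)}, there is a closed bounded convex set $K$ with $0\in\maxi(K,P)$ and $\pos(K,P)=\emptyset$.
\end{proposition}

\begin{proof}
Let $(y_j)$ be a bounded increasing sequence with no weak cluster point. It has a weak$^*$ cluster point outside $X$, so Lemma~\ref{lem:esc}(b) gives an escaping sequence $(p_n)$ of distinct terms of $(y_j)$. Put $A=\cconv\{p_n:n\geq1\}$. Since $(y_j)$ is not eventually constant, every $f\in\inn P^*$ satisfies
\[
f(p_n)<\sup_jf(y_j)=\lim_kf(p_k)\qquad\text{for all }n.
\]
By Lemma~\ref{lem:esc}(a), $f$ does not attain its supremum on $A$.

Take $v$ and $g$ from Lemma~\ref{lem:dual}(d), and $e\in X$ with $g(e)>\sup g(A)$. The set
\[
K=\{sv+t(a-e):\ s^2\leq t\leq1,\ a\in A\}
\]
is closed, bounded and convex. As $g<0$ on $K\setminus\{0\}$, the origin is maximal. Let $f\in\inn P^*$. It is not maximized at a point with $t>0$, because $a$ can be improved. Nor is it maximized at $0$, because $f(\sqrt t\,v+t(a-e))>0$ for small $t>0$.
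\end{proof}

The third construction carries the example of \cite[Proposition 3.7]{DDM} over to an arbitrary cone.

\begin{proposition}[Absence of a bounded base]\label{prop:B}
If $P$ has no bounded base, there is a closed convex set $K$ with $\maxi(K,P)=\{0\}$ and $\pos(K,P)=\emptyset$.
\end{proposition}

\begin{proof}
Take $v$ and $g$ from Lemma~\ref{lem:dual}(d), $e$ with $g(e)=1$, and $f_0\in\inn P^*$. As there is no bounded base, there are $u_n\in P\cap S_X$ with $\sum_n(f_0+g)(u_n)\leq1/2$. A weak cluster point of $(u_n)$ lies in $P\cap\ker f_0=\{0\}$. By Theorem~\ref{th:KP} we may assume that $(u_n)$ is basic. After discarding finitely many terms, its closed span $Y$ meets $\operatorname{span}\{v,e\}$ only at $0$. Let $u_n^*$ be the coefficient functionals on $Y$, and put
\[
K=\{sv-te+y:\ s^2\leq t,\ y\in Y,\ 0\leq u_n^*(y)\leq t\text{ for all }n\}.
\]
This set is closed and convex, and its only point with $t=0$ is the origin. Since $g(sv-te+y)\leq-t/2$ on $K$, the origin is maximal. If $t>0$, then $u_n^*(y)<t$ for large $n$, so a positive multiple of $u_n$ can be added without leaving $K$. Thus no other point is maximal. Finally, each $f\in\inn P^*$ is positive at $\sqrt t\,v-te\in K$ for small $t>0$, so $0\notin\pos(K,P)$.
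\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:weak}]
Assume (iii), and let $\bar x$ be a maximal point of a closed bounded convex set $K$. If $\bar x$ is positive, there is nothing to prove. Otherwise, Lemma~\ref{lem:dom} and Proposition~\ref{prop:alt} give a sequence with
\begin{equation}\label{eq:seq}
x_n\in\pos(K,P),\qquad\dist(x_n-\bar x,P)\to0,\qquad x_n\to\bar x\ \text{ weakly}.
\end{equation}
This proves (ii), which implies (i).

Assume (i). Property (M) follows from Proposition~\ref{prop:M}. If (R) fails, take $A$ from Proposition~\ref{prop:R} and consider the closed bounded convex set $K=\{ta:0\leq t\leq1,\ a\in A\}$. Then $K\cap P=\{0\}$. A strictly positive functional has positive supremum on $K$, so it can attain that supremum only where $t=1$. Hence $\pos(K,P)\subset A$. Since $A$ is weakly closed and $0\notin A$, this contradicts (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:strong}]
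(iv)$\Rightarrow$(i). A bounded base implies (M), so a maximal point $\bar x$ is positive or admits a sequence as in \eqref{eq:seq}. In the latter case choose $p_n\in P$ with $\|x_n-\bar x-p_n\|\to0$, and $f\in X^*$ with $f\geq\|\cdot\|$ on $P$. Then $\|p_n\|\leq f(p_n)\to0$, so $x_n\to\bar x$ in norm.

(i)$\Rightarrow$(ii). Given $\bar x\in\maxi(K,P)$, apply (i) to $K\cap(\bar x+B_X)$. By convexity, a positive point of this set at distance less than $1$ from $\bar x$ is a positive point of $K$.

(ii)$\Rightarrow$(iii) is clear.

(iii)$\Rightarrow$(iv). Proposition~\ref{prop:B} shows that $P$ has a bounded base. If (R) fails, take $A$ from Proposition~\ref{prop:R}. The convex cone $K=\R_+A$ is closed, because $A$ is closed and bounded and $0\notin A$. Its vertex is maximal, and every strictly positive functional is unbounded above on it. This contradicts (iii).
\end{proof}

For many cones the characterizations reduce to compactness conditions.

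\begin{corollary}[Reflexive cones and lattice cones]\label{cor:lattice}
Let $P\neq\{0\}$ be a closed convex cone with a base.
\begin{enumerate}[\rm(a)]
\item If $P$ is reflexive, weak density holds for all closed bounded convex sets. The converse is true if $\inte P^{**}=\emptyset$.
\item If $\inte P^{**}=\emptyset$, norm density holds for all closed bounded convex sets if and only if $P$ has a weakly compact base.
\item If $P$ is the positive cone of a Banach lattice $X$, weak density holds for all closed bounded convex sets if and only if $X$ is reflexive.
\end{enumerate}
\end{corollary}

\begin{proof}
A reflexive cone has (M) and (R). If $\inte P^{**}=\emptyset$, then (R2) forces $P^{**}\subset X$, that is, $P$ is reflexive. Also, a cone has a weakly compact base exactly when it is reflexive and has a bounded base. This gives (a), (b) and the sufficiency in (c).

Let $X$ be a nonreflexive Banach lattice whose cone has (R). The cone is not reflexive, since $B_X\subset(P\cap B_X)-(P\cap B_X)$. So $P^{**}$ has an interior point, and a multiple $u$ of that point dominates $B_X$. Take a disjoint sequence $(x_n)$ in $P\cap S_X$. In the lattice $X^{**}$ we have $x_1+\dots+x_n=x_1\vee\dots\vee x_n\leq u$, so the partial sums are bounded and increasing. By Mazur's theorem and the monotonicity of the norm, a weak cluster point of these sums would be their norm limit. Hence (M) fails, and Theorem~\ref{th:weak} applies.
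\end{proof}

Cones with nonempty interior behave differently. Recall that $Y$ is \emph{locally uniformly rotund} (LUR) if $y\in S_Y$, $y_n\in B_Y$ and $\|y+y_n\|\to2$ imply $y_n\to y$.

\begin{corollary}[Second-order cones]\label{cor:second}
Let $Y$ be a Banach space and
\[
P_Y=\{(t,y)\in\R\oplus Y:\ t\geq\|y\|\}.
\]
Norm density holds for $P_Y$ and all closed convex sets if and only if
\begin{equation}\label{eq:face}
\{z\in B_{Y^{**}}:\ z(y^*)=1\}\subset Y\quad\text{for every norm-attaining }y^*\in S_{Y^*}.
\end{equation}
This is the case when $Y$ is LUR. Consequently, every nonzero separable Banach space has a cone with nonempty interior and a bounded base for which norm density holds for all closed convex sets.
\end{corollary}

\begin{proof}
The cone $P_Y$ has a bounded base and nonempty interior, so only (R1) is at issue. Its dual and bidual cones are $P_{Y^*}$ and $P_{Y^{**}}$. The nonzero elements of $P_{Y^*}$ that are not strictly positive are the positive multiples of $(1,-y^*)$ with $y^*\in S_{Y^*}$ norm-attaining. So (R1) is equivalent to \eqref{eq:face}.

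Let $Y$ be LUR, and let $y^*(y)=z(y^*)=1$ with $y^*\in S_{Y^*}$, $y\in S_Y$ and $z\in B_{Y^{**}}$. A net $(y_\alpha)$ in $B_Y$ converging weak$^*$ to $z$ satisfies $\|y+y_\alpha\|\to2$. It therefore converges to $y$ in norm, and $z=y$. For the last assertion, write $X=\R\oplus Y$ and give $Y$ an equivalent LUR norm by Kadec's theorem (see \cite{FHHMZ}).
\end{proof}

\begin{remark}
None of (R1), (R2) and (M) follows from the other two.

(a) For $c_0$ with its usual norm, $y^*=e_1^*$ violates \eqref{eq:face}. So $P_{c_0}$ fails only (R1). In particular, a bounded base does not ensure even weak density for closed bounded convex sets.

(b) Let $Y$ be LUR and nonreflexive, and let $W=Y\oplus_2\ell^2$, which is again LUR. Define $J$ on $\R\oplus W$ by $J(t,y,w)=(t,y,(2^{-n}w_n))$. The cone $P=J(P_W)$ is closed and has a bounded base, and $P^{**}=J^{**}(P_{W^{**}})$ by Lemma~\ref{lem:dual}(b). Since $J^*$ is injective, $P$ inherits (R1) from $P_W$. Since $J^{**}$ is not onto and $P$ is not reflexive, (R2) fails.

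(c) In $\R\oplus c_0$ let $P=\{(t,y):t\geq\|(2^{-n}y_n)\|_2\}$. This cone has nonempty interior, and $P^{**}$ is given by the same formula in $\R\oplus\ell^\infty$. By strict convexity of $\ell^2$, a nonzero element of $P^*$ vanishes on at most one ray of $P^{**}$. Thus (R) holds. The partial sums of $\sum_n(2^{-n},e_n)$ violate (M).
\end{remark}

\subsection{Distance from $\maxi(K,P)$ to $\pos(K,P)$ without a bounded base}

We now turn to weakly compact sets.

\begin{definition}[Width]
For $A\subset X$, let $\omega(A)$ be the infimum of the numbers $\epsilon>0$ for which there are $m\in\N$ and a norm continuous map $\phi:A\to\R^m$ all of whose fibres have diameter at most $\epsilon$. For $\bar x\in K$ put
\[
K_\delta=\{x\in K:\ \dist(x-\bar x,P)<\delta\},\qquad\omega(K,\bar x)=\inf_{\delta>0}\omega(K_\delta).
\]
\end{definition}

The number $\omega(A)$ is a limiting form of the Urysohn widths. It is closely related to the manifold widths of \cite{DHM}, for which lower bounds are commonly derived from the Borsuk--Ulam theorem (see also \cite{Sie}). Since $\omega$ is monotone under inclusion, $\omega(K,\bar x)\leq\omega(K)$.

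Strict maximality of $\bar x$ means that $\diam K_\delta\to0$ as $\delta\to0$. By \cite[Theorem 3.2]{DDM}, it holds at a maximal point of a weakly compact convex set if $P$ has a bounded base or if $\bar x$ is a point of weak-to-norm continuity of $K$. In both cases $\omega(K,\bar x)=0$, with constant maps $\phi$. The next theorem shows that, for normal cones, the sets $K_\delta$ need not shrink to a point.

\begin{theorem}[Width estimate]\label{th:width}
Let $P$ be a closed convex cone with a base, normal with constant $\gamma$, and let $K$ be weakly compact and convex. Then
\[
\dist\bigl(\bar x,\pos(K,P)\bigr)\leq\gamma\,\omega(K,\bar x)\qquad\text{for every }\bar x\in\maxi(K,P).
\]
In particular, if $\omega(K)=0$, then $\pos(K,P)$ is norm dense in $\maxi(K,P)$.
\end{theorem}

The proof needs an extension lemma. We state it abstractly, because it will be applied in spaces of bounded families of vectors. Let $Z$ be a normed space, let $\nu:Z\to[0,\infty)$ be sublinear, and let $\lambda:Z\to\R$ satisfy
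\begin{equation}\label{eq:lambda}
\lambda(x)-\lambda(y)\leq\nu(x-y)\leq\|x-y\|\qquad(x,y\in Z).
\end{equation}
Fix $r>0$. Call a nonempty bounded convex set $C\subset Z$ \emph{admissible} if for all $x\in C$ and $\eta>0$ there is $y\in C$ with $\nu(x-y)<\eta$ and $\lambda(y)\geq r$. Write $C^\theta=\{x\in C:\lambda(x)>\theta\}$.

\begin{lemma}[Filling simplices]\label{lem:fill}
If $C$ is admissible, $\theta<r$ and $d\geq0$, then every continuous map $\partial\Delta^d\to C^\theta$ extends to a continuous map $\Delta^d\to C^\theta$.
\end{lemma}

\begin{proof}
We use induction on $d$, for all $C$ and $\theta$ at once. The case $d=0$ says that $C^\theta\neq\emptyset$. Assume the lemma in dimensions at most $d$.

\smallskip
\emph{Claim.} For every continuous $\psi:\partial\Delta^{d+1}\to C$, every $\theta'<r$ and every $\epsilon>0$, there is a continuous $\chi:\partial\Delta^{d+1}\to C^{\theta'}$ with $\nu(\psi-\chi)<\epsilon$ pointwise.

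\smallskip
Put $\eta=\epsilon/(d+2)$. Triangulate $\partial\Delta^{d+1}$ so that $\psi(\tau)$ has diameter less than $\eta$ for each simplex $\tau$. Pick $b_\tau\in\psi(\tau)$ and set
\[
C_\tau=\{y\in C:\ \nu(b_\tau-y)<(\dim\tau+1)\eta\}.
\]
By sublinearity of $\nu$, each $C_\tau$ is admissible, and $C_{\tau'}\subset C_\tau$ when $\tau'$ is a face of $\tau$. The induction hypothesis lets us define $\chi$ skeleton by skeleton, with $\chi(\tau)\subset C_\tau^{\theta'}$. Then $\nu(\psi-\chi)<\eta+(d+1)\eta=\epsilon$, and the claim is proved.

\smallskip
Now let $\psi_0:\partial\Delta^{d+1}\to C^\theta$ be continuous. We show that it is null-homotopic in $C^\theta$. By compactness it takes values in $C^{\theta'}$ for some $\theta'\in(\theta,r)$. Put $c=\theta'-\theta$. Fix $a\in C^{\theta'}$ and $t\in(0,1)$ with $t\diam C<c/2$. By the claim there are continuous maps $\psi_1,\psi_2,\dots$ into $C^{\theta'}$ with
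\[
\nu\bigl((1-t)\psi_k+ta-\psi_{k+1}\bigr)<tc/2\qquad(k\geq0).
\]
It follows that, pointwise,
\[
\nu(\psi_k-\psi_{k+1})<c\qquad\text{and}\qquad\nu(a-\psi_{k+1})\leq(1-t)\,\nu(a-\psi_k)+tc/2.
\]
The second inequality gives $\nu(a-\psi_k)\leq(1-t)^k\diam C+c/2<c$ for large $k$. By \eqref{eq:lambda}, if $x\in C^{\theta'}$, $y\in C$ and $\nu(x-y)<c$, then the segment $[x,y]$ lies in $C^\theta$. So linear homotopies in $C^\theta$ join each $\psi_k$ to $\psi_{k+1}$, and join $\psi_k$ to the constant $a$ when $k$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:width}]
Take $\bar x=0$, and consider the sublinear function $\nu(x)=\dist(-x,P)$. Fix $\delta>0$ and put
\[
r=\inf\{\nu(y):\ y\in\pos(K,P)\cap K_\delta\}.
\]
The set on the right is nonempty by Lemma~\ref{lem:dom}. We shall prove that
\begin{equation}\label{eq:goal}
r\leq\omega(K_\delta).
\end{equation}
This suffices. Indeed, if $y\in K_\delta$, there is $p\in P$ with $\|y-p\|<\delta$, and normality gives $\|p\|\leq\gamma\nu(p)$. So $\|y\|\leq\gamma\nu(y)+(1+\gamma)\delta$, and the theorem follows on letting $\delta\to0$.

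We may assume that $r>0$. Fix $\theta\in(0,r)$ and put $C_n=K_{\delta/n}$. By Lemma~\ref{lem:dom}, for $x\in C_n$ there are positive points $y$ with $\nu(x-y)$ arbitrarily small. When it is small enough, $y\in C_n$, and hence $\nu(y)\geq r$. Thus each $C_n$ is admissible for $\lambda=\nu$.

\smallskip
\emph{Step 1: an equicontinuous family of simplices.} Let $I_d$ be the set of all $\sigma=\{k_0<\dots<k_d\}\subset\N$. On $Z_d=\ell^\infty(I_d;X)$, the functions
\[
\nu_d(u)=\sup_\sigma\nu(u_\sigma),\qquad\lambda_d(u)=\inf_\sigma\nu(u_\sigma)
\]
satisfy \eqref{eq:lambda}. Working coordinatewise, we see that $\mathcal C_d=\prod_{\sigma\in I_d}C_{\min\sigma}$ is admissible. We construct continuous maps $F^d=(F_\sigma)_{\sigma\in I_d}:\Delta^d\to\mathcal C_d^\theta$ such that, for $d\geq1$,
\begin{equation}\label{eq:faces}
F_\sigma(s)=F_{\sigma\setminus\{k_i\}}(s_0,\dots,s_{i-1},s_{i+1},\dots,s_d)\qquad\text{whenever }s_i=0.
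\end{equation}
Take for $F^0$ any point of $\mathcal C_0^\theta$. Given the earlier maps, \eqref{eq:faces} prescribes $F^d$ on each facet of $\Delta^d$. The prescriptions agree on intersections, by \eqref{eq:faces} in dimension $d-1$. They define a map that is continuous into $Z_d$. Its values lie in $\mathcal C_d^\theta$, because the sets $C_n$ decrease and its coordinates are taken from those of $F^{d-1}$. Lemma~\ref{lem:fill} extends it to $\Delta^d$.

By \eqref{eq:faces}, for fixed $s$ the vector $F_\sigma(s)$ depends only on those $k_i$ for which $s_i>0$.

\smallskip
\emph{Step 2: disjoint faces stay apart.} We adapt the iterated limit argument of \cite{Kal}. Fix a free ultrafilter $\mathcal U$ on $\N$ and write
\[
\lim_\sigma=\lim_{k_0\to\mathcal U}\cdots\lim_{k_d\to\mathcal U}.
\]
For maps into a compact Hausdorff space, this is the limit along an ultrafilter on $I_d$. We claim that if $s,s'\in\Delta^d$ have disjoint supports, then
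\begin{equation}\label{eq:apart}
\lim_\sigma\|F_\sigma(s)-F_\sigma(s')\|\geq\theta.
\end{equation}
Choose $g_\sigma\in B_{X^*}$, depending only on the vector $F_\sigma(s)$, with $g_\sigma(F_\sigma(s))=\|F_\sigma(s)\|>\theta$. Each variable $k_i$ occurs in at most one of $g_\sigma$ and $F_\sigma(s')$, and this remains true after limits have been taken in the later variables. The duality is separately continuous on the product of the compact spaces $(B_{X^*},w^*)$ and $(K,w)$. Taking the limits one at a time, we get
\[
\lim_\sigma g_\sigma(F_\sigma(s'))=g(y),
\]
where $g$ is the iterated weak$^*$ limit of $g_\sigma$ and $y$ is the iterated weak limit of $F_\sigma(s')$. Since $F_\sigma(s')\in C_{k_0}$, the point $y$ lies in the closure of every $C_n$. So $y\in K\cap P=\{0\}$, and \eqref{eq:apart} follows.

\smallskip
\emph{Step 3: conclusion.} Let $\phi:K_\delta\to\R^m$ be continuous, with fibres of diameter at most $\epsilon$. Put $d=m+1$, and let $D$ be the compact set of pairs of points of $\Delta^d$ with disjoint supports. Theorem~\ref{th:radon}, applied to $\phi\circ F_\sigma$, gives $(s_\sigma,s'_\sigma)\in D$ with
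\[
\|F_\sigma(s_\sigma)-F_\sigma(s'_\sigma)\|\leq\epsilon\qquad(\sigma\in I_d).
\]
Let $(s,s')=\lim_\sigma(s_\sigma,s'_\sigma)\in D$. The maps $F_\sigma$ are equicontinuous, because $F^d$ is continuous into $Z_d$. Hence $\lim_\sigma\|F_\sigma(s)-F_\sigma(s')\|\leq\epsilon$, and \eqref{eq:apart} gives $\theta\leq\epsilon$. As $\theta<r$ and $\phi$ were arbitrary, \eqref{eq:goal} is proved.
\end{proof}

\begin{example}[Noncompact sets of width zero]\label{ex:lp}
Let $1\leq p<q<\infty$, and let $K\subset\ell^q$ be contained in $RB_{\ell^p}$. Then $\omega(K)=0$. To see this, fix $\eta>0$ and an integer $m\geq(R/\eta)^p$, and put
\[
h(t)=\operatorname{sign}(t)\,(|t|-\eta)^+,\qquad\phi(x)=\Big(\sum_n2^{-jn}h(x_n)\Big)_{j=1}^{2m}.
\]
The map $\phi$ is continuous, and for $x\in K$ at most $m$ of the numbers $h(x_n)$ are nonzero. By the Vandermonde determinant, $\phi(x)=\phi(y)$ forces $h(x_n)=h(y_n)$ for all $n$. Then $\|x-y\|_\infty\leq2\eta$, and so $\|x-y\|_q\leq(2\eta)^{1-p/q}(2R)^{p/q}$.

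For instance, order $\ell^2$ by $\ell^2_+$ and consider, for $1\leq p\leq2$,
\[
K^{(p)}=\{x\in\ell^2:\ \|x\|_p\leq1,\ nx_1+x_n^2\leq0\text{ for all }n\geq2\}.
\]
The origin is maximal and not positive. The points $e_n/2-e_1/(4n)$ show that it is neither strictly maximal nor a point of weak-to-norm continuity. For $p=2$ it is an isolated maximal point, by the argument of \cite[Proposition 3.7]{DDM}. For every $p<2$ it is a norm limit of positive points, by Theorem~\ref{th:width}.
\end{example}

\begin{remark}[Sharpness]
(a) For lattice cones $\gamma=1$, and no smaller constant works for all of them. In $\ell^p$, $1<p<\infty$, let $K$ consist of the points with $-1\leq x_1\leq0$, $0\leq x_n\leq\sqrt{-x_1}$ for $n\geq2$, and $\sum_{n\geq2}x_n^p\leq1$. The origin is maximal and not positive, and every other maximal point has $\sum_{n\geq2}x_n^p=1$. So $\dist(0,\pos(K,\ell^p_+))\geq1$. On the other hand $\diam K_\delta\leq(2+\delta^p)^{1/p}$. Hence $\omega(K,0)\leq2^{1/p}$, which tends to $1$ as $p\to\infty$.

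(b) Normality cannot be omitted. In $\ell^2$ take
\[
P=\{x:\ x_1\geq0,\ |x_n|\leq100\cdot4^nx_2\text{ for all }n\geq3\},
\]
on which $x_1+x_2$ is strictly positive. Let $K$ be the closed convex hull of the weakly null sequence $v_n=2^{-n}e_1-4^{-n}e_2+e_n$, $n\geq3$. It consists of the sums $\sum_na_nv_n$ with $a_n\geq0$ and $\sum_na_n\leq1$. The origin is maximal, since $x_2<0$ on $K\setminus\{0\}$, and $\omega(K)=0$ by Example~\ref{ex:lp}. If $f\in\inn P^*$, then $f_1,f_2>0$ and $|f_n|\leq4^{-n}f_2/100$ for $n\geq3$. Therefore
\[
2^{n+1}\bigl(f(v_n)-f(v_{n+1})\bigr)=f_1-2^{-n}c_nf_2\qquad\text{with }1.4\leq c_n\leq1.6.
\]
The right-hand side increases strictly to $f_1$. So the null sequence $(f(v_n))$ has a positive maximum, attained at one index or at two consecutive ones. Every positive point thus lies on a segment $[v_n,v_{n+1}]$ and has norm at least $1/\sqrt2$.
\end{remark}

\end{document}
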